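\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
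\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Competing with the best convex combination\\ for each set of active experts\\[.3cm]
\large Near-optimal square-loss regret in polynomial time, when the activity is exchangeable
or the errors have constant conditional second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential forecasting of bounded observations under the square loss, with $N$ specialized
experts whose forecasts are seen only when they are active. The benchmark is a policy, which has its own
convex combination for each of the $2^N-1$ possible sets of active experts. Our main result concerns
arbitrary sequences of forecasts and observations, fixed in advance, and active sets that are
exchangeable, for instance i.i.d.\ with an unknown law. We give a polynomial-time aggregation rule whose
expected regret after $T$ rounds with respect to every fixed policy is $O\bigl(N^2(\ln N)^2\ln(NT)\ln T\bigr)$.
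When the active sets are instead chosen arbitrarily from the past and the errors have constant conditional
second moments, a second polynomial-time rule has expected regret $O(N^2\ln T)$. Neither bound involves
the number of active sets, their probabilities, or an eigenvalue of a covariance matrix. For $T\geq N^5$,
a lower bound of order $N^2\ln T$ holds in both models. The two rules estimate the matrix of products of
errors by least squares, weighted by a least favorable noise covariance taken from a semidefinite cone.
\end{abstract}

\section{Introduction and motivation}

In prediction with specialized (or sleeping) experts, introduced by \citet{Bl97} and \citet{FSSW97},
the set of available forecasts changes from one round to the next. The usual benchmark is a single weight
vector, renormalized on the active experts. But the weight that an expert deserves depends on which other
experts are present. It should be larger next to an expert whose errors offset its own, and smaller next to
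a near copy of itself. Renormalization cannot express this, since it fixes the ratio of any two weights.

\citet{DGGS13}, in their study of electricity consumption, tabulated an oracle that does express it.
They grouped the rounds according to the set of active experts and took the best convex combination
within each group. On their Slovakian data, with 35 experts and 74 distinct sets, this oracle has a root mean
square error of 24.5. The best renormalized vector gets 29.2, and the best of their sequential rules gets 27.0.
These figures are computed in hindsight, and that paper offers no rule aimed at the oracle. We ask at what
price such a benchmark can be matched sequentially.

One may run an algorithm of \citet{HAK07} separately on each group. The regret bound is then of order
$KN\ln T$, where $K$ is the number of distinct active sets. This is exponential in $N$ in general,
and says nothing if no set occurs twice. The issue is to share what is learned among the sets, while keeping both
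a logarithmic rate and a polynomial running time.

Two lines of work are close to this question. The first deals with sleeping experts and linear losses.
There, competing with all rankings of the experts is as hard as learning DNF formulas when losses and
activity are both adversarial \citep{KS14}. One therefore takes either the losses to be stochastic
\citep{KNS10} or the activity \citep{KMB09,NV14,SGV20}. In these two models a best map from active sets to
experts is given by a ranking \citep{GSD23}, and the minimax regret grows like $\sqrt{T}$. We work
in the analogues of the same two models, but a best map from active sets to convex combinations is not
given by a ranking.

The second line is regression with missing covariates. \citet{RAB11} noted that unrestricted maps from
patterns to weights lead to an exponential regret on adversarial data, and turned to parametric maps;
\citet{HLM15} use a low-rank assumption. For i.i.d.\ data, \citet{LPJSV20} and \citet{ABDS22} analyze
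pattern-by-pattern least squares. Their bounds allow informative patterns, and they are exponential in the
dimension when the law of the patterns is spread out.

\subsubsection*{Contributions and outline of the paper}

Section~\ref{sec:setting} defines the regret and the two models, and introduces the cone of noise
covariances on which our rules are built. Section~\ref{sec:exch} contains the main result: for arbitrary
sequences fixed in advance and exchangeable activity, a polynomial-time rule has expected regret of order $N^2$,
up to logarithmic factors, with respect to every fixed policy. Section~\ref{sec:stat} obtains the rate
$N^2\ln T$ for arbitrary activity and errors with constant conditional second moments. We know of no earlier
polynomial-time rule, in either model, whose regret against all policies is polynomial in $N$ and
polylogarithmic in $T$. Section~\ref{sec:lower} shows that for $T\geq N^5$ the second rate is optimal and the
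first is optimal up to logarithmic factors. Section~\ref{sec:auto} combines the rules, so that the user need not
know which model holds. The paper is theoretical and reports no experiments. The longer proofs are in the appendix.

\section{Aggregation of specialized experts: Regret with respect to policies}
\label{sec:setting}

There are $N\geq2$ experts and $T\geq2$ rounds. Observations $y_t$ and forecasts $f_{j,t}$ lie in $[0,1]$;
for a range $[0,B]$, all regret bounds are multiplied by $B^2$. At round $t$, a non-empty set
$E_t\subseteq\{1,\ldots,N\}$ is announced, with the forecasts $f_{j,t}$ for $j\in E_t$. The rule picks $p_t$ in
$\cX_{E_t}$, where $\cX_E$ denotes the set of convex weight vectors supported by $E$. It then sees $y_t$.
The forecasts of the inactive experts are never revealed. With $e_{j,t}=f_{j,t}-y_t$ and
$X_t=e_te_t^\top$, the square loss of $q\in\cX_{E_t}$ is
\[
\ell_t(q)=\Bigl(\sum_{j\in E_t}q_jf_{j,t}-y_t\Bigr)^2=q^\top X_t\,q\,.
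\]
A \emph{policy} is any map $\phi$ that assigns a vector $\phi(E)\in\cX_E$ to each non-empty $E$.
The regret of a rule $\cA$ with respect to $\phi$ is
\[
R_T(\cA,\phi)=\sum_{t=1}^T\Bigl(\ell_t(p_t)-\ell_t\bigl(\phi(E_t)\bigr)\Bigr).
\]
All rounds count equally here. In the definition of \citet{FSSW97}, a round is discounted by the mass that
the comparison vector gives to $E_t$.

\subsection{The two models}

Some assumption is needed. Let $T\leq2^{N-2}$ and take distinct sets $E_t$, all containing one expert that
forecasts $0$ and one that forecasts $1$. If the $y_t$ are fair coin tosses, every rule has an expected
loss of at least $T/4$, while for each outcome of the tosses some policy has zero loss. So there is no useful
bound for all deterministic data. The same example, with the sets in random order, shows that the
maximum over $\phi$ must stay outside the expectation. We thus bound $\max_\phi\E\,R_T(\cA,\phi)$ under
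one or the other of the following assumptions.

\begin{assumption}[Arbitrary sequences, exchangeable activity]
\label{as:exch}
The observations and the forecasts of all $N$ experts are fixed in advance or, more generally, are independent of
$(E_1,\ldots,E_T)$. The law of $(E_1,\ldots,E_T)$ is invariant under permutations of the rounds.
\end{assumption}

This covers i.i.d.\ sets, with any dependence among the experts, as well as any list of sets presented in
random order. The rule knows neither the law nor the list.

\begin{assumption}[Arbitrary activity, constant second moments]
\label{as:stat}
There is a filtration $(\cH_t)$ such that $E_t$ is $\cH_{t-1}$-measurable and $(e_{j,t})_{j\in E_t}$ is
$\cH_t$-measurable. For some unknown symmetric matrix $\Sigma$ with entries in $[-1,1]$, we have
$\E[e_{i,t}e_{j,t}\mid\cH_{t-1}]=\Sigma_{ij}$ for all $t$ and all $i,j\in E_t$.
\end{assumption}

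Here the sets may follow the seasons or react to past errors, and the experts may be biased.

\begin{remark}
\label{rk:renorm}
Renormalizing rules have linear regret even when both assumptions hold. Take $y_t=1/2$,
$f_{1,t}=f_{2,t}=1$ and $f_{3,t}=0$, and draw the $E_t$ independently and uniformly among $\{1,3\}$, $\{2,3\}$
and $\{1,2,3\}$. Some policy has zero loss. Suppose that $p_t$ is the renormalization on $E_t$ of a positive
vector $v$ computed from the past. If the errors on both pairs are below $1/20$, then $v_1$ and $v_2$ exceed
$9v_3/11$, so that the forecast on the triple exceeds $18/29>11/20$. The expected regret is therefore at least
$T/1200$. This applies to the exponentially weighted average and specialist rules of \citet{DGGS13} and to their
gradient versions, for all learning rates.
\end{remark}

\subsection{A cone of admissible noise covariances}

Let $\Sym_E$ be the space of symmetric matrices indexed by $E$, with the inner product $\ip{A}{A'}=\tr(AA')$ and
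the norm $\|\cdot\|$. We write $\Sym$ when $E=\{1,\ldots,N\}$; its dimension is $d=N(N+1)/2$.
The map $M_E:\Sym\to\Sym_E$ extracts a submatrix, and its adjoint $M_E^*$ pads with zeros. Round $t$ reveals
$M_{E_t}X_t$. For a positive semidefinite matrix or operator $C$ we set $\|x\|_C^2=\ip{x}{Cx}$.
We also write $u\odot v=(uv^\top+vu^\top)/2$, $|v|_1=\sum_j|v_j|$, $\delta_j$ for the $j$-th basis vector,
and $X\otimes X$ for the operator $A\mapsto\ip{X}{A}X$.

In both models, we will estimate a mean of the matrices $X_t$ from the submatrices that are seen. For a fast rate, the
estimate has to be most accurate in the directions where the loss is flattest. These are also the directions
where the noise is smallest. But they are unknown and depend on $E$, and the covariance of $X_t$ involves
about $N^4$ fourth moments. We do not estimate this covariance. We only use a constraint that ties it to the mean.

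Let $\cN_E$ be the set of pairs $(S,C)$, with $S\in\Sym_E$ and $C$ a positive semidefinite operator on $\Sym_E$,
such that
\begin{equation}
\label{eq:cone}
\|u\odot\delta_j\|_C^2\leq u^\top Su\qquad\text{for all }u\in\R^E\text{ and }j\in E.
\end{equation}
This is a closed convex cone, defined by $|E|+1$ linear matrix inequalities.

\begin{lemma}
\label{lem:cone}
\textup{(a)} The cone $\cN_E$ contains $(\Id,\Id)$, and it contains $(X,X\otimes X)$ whenever $X=ee^\top$ with
$e\in[-1,1]^E$.
\textup{(b)} If $(S,C)\in\cN_E$, then $S\succeq0$, $\tr C\leq N\tr S$, and
$\|u\odot v\|_C\leq|v|_1\,\|u\|_S$ for all $u,v\in\R^E$.
\end{lemma}

\begin{proof}
For (a), note that $\|u\odot\delta_j\|^2\leq u^\top u$ and
$\ip{u\odot\delta_j}{X}^2=e_j^2(u^\top e)^2\leq u^\top Xu$. For (b), apply~\eqref{eq:cone} to
$\tr C=\sum_{i,j}\|\delta_i\odot\delta_j\|_C^2$ and, with the triangle inequality, to
$u\odot v=\sum_jv_j\,u\odot\delta_j$.
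\end{proof}

\section{Two aggregation rules and their optimality}

\subsection{Minimizing regret for arbitrary sequences and exchangeable activity}
\label{sec:exch}

\subsubsection*{The calendar aggregation rule}

We first solve an easier game. A list of sets $E^1,\ldots,E^m$, called the calendar, is known to the rule.
Indexes $i_1,i_2,\ldots$ are drawn uniformly without replacement from $\{1,\ldots,m\}$, and the active set at round $t$ is
$E^{i_t}$. Let $\cI_t$ be the set of indexes not drawn before round $t$, and write $M_i=M_{E^i}$.
Let $\Sym_t\subseteq\Sym$ be the space of matrices that vanish outside $\bigcup_{i\in\cI_t}E^i\times E^i$.
We use a shifted entropy,
\[
w(q)=1-4\sum_{j=1}^N\Bigl(q_j+\frac1N\Bigr)\ln\frac{q_j+1/N}{2}\,.
\]
The rule is stated in Figure~\ref{fig:C}.

\begin{figure}[ht]
\emph{Parameters}: a calendar $E^1,\ldots,E^m$; \ $\beta=19\ln^2(2N)$ and $\eps=1/(Nm)$
\smallskip

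\emph{Initialization}: $\wh G_1=0\in\Sym$
\smallskip

\emph{For} each round $t=1,2,\ldots,m$,
\begin{itemize}
\item[(1)] find a saddle point $(p_i,S_i,C_i)_{i\in\cI_t}$ of
\[
\Lambda_t=\sum_{i\in\cI_t}\Bigl(q_i^\top\wh G_t\,q_i-w(q_i)\,\bigl\|S_i-M_i\wh G_t\bigr\|^2_{C_i^{-1}}\Bigr)
-\beta\ln\det W,\qquad W=\sum_{i\in\cI_t}M_i^*C_i^{-1}M_i\,,
\]
where $W$ acts on $\Sym_t$, the minimum is over $q_i\in\cX_{E^i}$, and the maximum is over
$(S_i,C_i)\in\cN_{E^i}$ with $C_i\succeq\eps\,\Id$;
\item[(2)] receive $i_t$ and use the weight vector $p_{i_t}$;
\item[(3)] observe $M_{i_t}X_t$ and set $\wh G_{t+1}=\wh G_t+Z_t$, where
$Z_t=W^{-1}M_{i_t}^*C_{i_t}^{-1}M_{i_t}X_t$.
\end{itemize}
\rule{\linewidth}{.5pt}
\caption{\label{fig:C} The calendar aggregation rule $\cC$.}
\end{figure}

Whatever the $C_i$ are, $Z_t$ is an unbiased estimate of $X_t/|\cI_t|$ on all the sets still to come.
Each of these sets follows a regularized leader on the shared estimate $\wh G_t$. The matrix $\wh G_t$ may be
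indefinite, but Lemma~\ref{lem:cone} shows that its distance to $S_i$ is enough regularization to restore
convexity. The noise in $Z_t$ costs $\beta\|Z_t\|_W^2$. The maximization pays for this cost: the unseen pair
$(M_iX_t,\,M_iX_t\otimes M_iX_t)$ is a feasible direction at $(S_i,C_i)$, and optimality in this direction
bounds the cost by the drift of the regularization term.

\begin{proposition}
\label{prop:C}
Fix the calendar, the forecasts and the observations. There is a universal constant $c$ such that for all
$T'\leq m$ and all policies $\phi$,
\[
\E\,R_{T'}(\cC,\phi)\leq c\,N^2(\ln N)^2\ln(Nm)\,.
\]
\end{proposition}

The proof, which includes the existence of the saddle points, is in Appendix~\ref{app:C}.

\subsubsection*{The replay aggregation rule}

When the future sets are unknown, past sets can stand in for them. The rule of Figure~\ref{fig:P} builds a new
calendar at each round and replays the current epoch on it. Successive replays are not consistent with one another.
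This does no harm, because the expected regret is a sum of terms that each involve a single replay.

\begin{figure}[ht]
\emph{Initialization}: $p_1$ is uniform over $E_1$
\smallskip

\emph{For} each $m=1,2,4,8,\ldots$ and each round $m+t$ with $1\leq t\leq m$,
\begin{itemize}
\item[(1)] form the list $(L_1,\ldots,L_m)=(E_{m+1},\ldots,E_{m+t},\,E_{t+1},\ldots,E_m)$;
\item[(2)] draw a uniform permutation $(i_1,\ldots,i_m)$ of $\{1,\ldots,m\}$ and define a calendar by $E^{i_s}=L_s$;
\item[(3)] run $\cC$ from the start on this calendar, with the indexes $i_1,\ldots,i_t$ and the data observed at
rounds $m+1,\ldots,m+t-1$, and use the weight vector of its $t$-th round.
\end{itemize}
\rule{\linewidth}{.5pt}
\caption{\label{fig:P} The replay aggregation rule $\cP$.}
\end{figure}

\begin{theorem}
\label{th:P}
Under Assumption~\ref{as:exch}, there is a universal constant $c$ such that
\[
\max_\phi\ \E\,R_T(\cP,\phi)\leq c\,N^2(\ln N)^2\,\ln(NT)\,\ln T\,.
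\]
The rule needs no knowledge of $T$, and can be implemented in time polynomial in $N$ and $t$ at round $t$.
\end{theorem}

\begin{proof}
We condition on the forecasts and observations, and fix an epoch $m$. For each $t\leq\min\{m,T-m\}$, the list $L$
consists of $m$ distinct terms of an exchangeable sequence. Hence, given the permutation, the calendar has the
law of $(E_1,\ldots,E_m)$. The calendar and the permutation are thus independent, and their joint law does not
depend on $t$.

Consider now one run of $\cC$, on a calendar and a permutation with this joint law and on the matrices
$X_{m+1},X_{m+2},\ldots$ Its instantaneous regret at round $t$ has the same law as that of $\cP$ at round $m+t$.
We sum over $t$ and apply Proposition~\ref{prop:C} conditionally on the calendar. This bounds the expected regret
of the epoch by $cN^2(\ln N)^2\ln(NT)$. There are $\lceil\log_2T\rceil$ epochs, and the first round costs
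at most $1$. The running time is treated in Appendix~\ref{app:time}.
\end{proof}

\subsection{Minimizing regret for arbitrary activity and constant second moments}
\label{sec:stat}

Under Assumption~\ref{as:stat}, the best weights on $E$ minimize $q^\top\Sigma q$ over $\cX_E$, as in the
classical combination of forecasts of \citet{BG69}. The rule of Figure~\ref{fig:K} estimates $\Sigma$ by recursive
least squares, that is, by a Kalman filter with a constant state. At each round it selects a pair $(S,C)$ that makes
the next observation uninformative while staying close to the current estimate. It uses $S$ for the prediction
and $C$ for the update.

\begin{figure}[ht]
\emph{Initialization}: $\wh\Sigma_1=0\in\Sym$ and $V_1=\Id$, an operator on $\Sym$
\smallskip

\emph{For} each round $t=1,2,\ldots$, with $M=M_{E_t}$ and $\Gamma=MV_t^{-1}M^*$,
\begin{itemize}
\item[(1)] among the pairs $(S,C)\in\cN_{E_t}$ with all $S_{jj}\leq1$, pick one that minimizes
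\[
\ln\det\bigl(V_t+M^*D^{-1}M\bigr)+\bigl\|S-M\wh\Sigma_t\bigr\|_P^2\,,
\qquad\text{where}\quad D=C+\Id/t,\quad P=(D+\Gamma)^{-1};
\]
\item[(2)] use a vector $p_t$ that minimizes $q^\top Sq$ over $\cX_{E_t}$;
\item[(3)] observe $MX_t$ and set $V_{t+1}=V_t+M^*D^{-1}M$ and
$\wh\Sigma_{t+1}=\wh\Sigma_t+V_t^{-1}M^*PM\bigl(X_t-\wh\Sigma_t\bigr)$.
\end{itemize}
\rule{\linewidth}{.5pt}
\caption{\label{fig:K} The least favorable filtering rule $\cK$.}
\end{figure}

\begin{theorem}
\label{th:K}
Under Assumption~\ref{as:stat},
\[
\max_\phi\ \E\,R_T(\cK,\phi)\leq1+2N^2+4N(N+1)\ln(1+T)\,.
\]
The same bound holds with respect to any sequence of $\cH_{t-1}$-measurable vectors $q_t\in\cX_{E_t}$.
The rule can be implemented in time polynomial in $N$ and $t$ at round $t$.
\end{theorem}

The proof is in Appendices~\ref{app:K} and~\ref{app:time}. The matrix $\Sigma$ may be singular or arbitrarily
ill-conditioned, as is to be expected when several experts are variants of one model.

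\subsection{A lower bound common to the two models}
\label{sec:lower}

\begin{theorem}
\label{th:lower}
Let $N\geq4$ and $n=\lfloor N/4\rfloor$. Let $\cA$ be any forecaster, which may be randomized, use the
current forecasts, and output any real number. There exist i.i.d.\ vectors $(f_{1,t},\ldots,f_{N,t},y_t)$ and,
independently of them, i.i.d.\ sets $E_t$ of size four, such that
\[
\max_\phi\ \E\,R_T(\cA,\phi)\geq\frac{n^2}{1000}\,\ln\Bigl(1+\frac{T}{40\,n^4}\Bigr).
\]
For $T\geq N^5$, this is at least $n^2(\ln T)/5000$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Such data satisfy both assumptions.

\begin{remark}
If running time is ignored, the rate $N^2\ln T$ is attained under Assumption~\ref{as:exch} as well.
Given the sequences, a best policy minimizes $q^\top\Sigma q$ on each $\cX_E$, where $\Sigma=\sum_tX_t/T$.
Rounding the entries of $\Sigma$ to multiples of $1/T$ yields a policy whose expected cumulative loss is larger by at
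most~$1$. The square loss is $1/2$-exp-concave, so exponential weights over the $(2T+1)^d$ policies of this
form have expected regret at most $1+2d\ln(2T+1)$. Theorem~\ref{th:P} removes the exponential running time
at the price of logarithmic factors.
\end{remark}

\subsection{Sequential automatic choice between the rules}
\label{sec:auto}

The assumptions may hold only over some periods, or not at all. A second layer of aggregation deals with this.

\begin{corollary}
\label{cor:auto}
Given $T$ and any rule $\cB$, there is a rule, running in polynomial time apart from its calls to $\cB$, with the
following two properties. On all data, its cumulative loss exceeds that of $\cB$ by at most $2\ln(2T+1)$. On every
fixed interval of rounds where Assumption~\ref{as:exch} (respectively, Assumption~\ref{as:stat}) holds, its
expected regret with respect to any fixed policy is at most $2\ln(2T+1)$ plus the bound of
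Theorem~\ref{th:P} (respectively, Theorem~\ref{th:K}).
\end{corollary}

\begin{proof}
Start a copy of $\cP$ and a copy of $\cK$ at each round. With $\cB$, this makes $2T+1$ specialists, each active
from its starting time on. We aggregate them by the specialist rule of \citet{FSSW97} with learning rate $1/2$,
in the form given by \citet{DGGS13}. The weight of an active specialist with loss $\ell$ is multiplied by
$e^{-\ell/2}$ and divided by the weighted mean of these factors over the active specialists. By exp-concavity,
this mean is at most $e^{-\wh\ell/2}$, where $\wh\ell$ is the loss of the aggregated forecast. The weights start
at $1/(2T+1)$ and always sum to~$1$. So at all times, the regret with respect to each specialist since its start is
at most $2\ln(2T+1)$.
\end{proof}

If time splits into a few such intervals, one thus competes with a different policy on each of them. Changes of
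weights that are caused by changes of the active set are free, whereas the fixed-share bounds of \citet{DGGS13}
count each of them as a shift.

\subsubsection*{Literature review of the techniques used}

Minimizing a log-determinant over noise covariances with unknown cross-correlations goes back to information
theory \citep{Sa78,DC01}; minimax choices of this kind also appear in robust filtering \citep{LD17}.
Log-determinant potentials are standard in online regression \citep{AW01,HAK07}, and least-squares estimates of
losses are standard in linear bandits \citep{DHK07}. Choosing the estimator or the belief by an optimization at each
round is in the spirit of \citet{LS20} and \citet{XZ23}. The replay rule is a form of random playout
\citep{RSS12}; the use of the inputs of earlier epochs in place of an unknown law appears in \citet{LM12}.
What we add is the cone~\eqref{eq:cone} and the joint optimization over a mean and a covariance in it, which lets
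the rules exploit the curvature of the loss on every active set without knowing it.

\section{Conclusions}

Under the square loss, the best fixed policy can be matched in expectation and in polynomial time, with a regret of
order $N^2$ up to logarithmic factors. It suffices that the activity be exchangeable and independent of the data, or
that the errors have constant conditional second moments. The price is set by the number of pairs of experts,
and the number of active sets plays no role.

Three questions remain. Theorem~\ref{th:P} is a factor of order $(\ln N)^2\ln T$ above the lower bound. Its replay argument
does not cover sequences that react to the past active sets. Finally, both rules solve large semidefinite
programs, and cheaper versions would be needed for operational forecasting.

\appendix

\section{Two standard convexity facts}

\begin{lemma}
\label{lem:calc}
Let $C$ range over positive definite operators.
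\textup{(a)} The map $(x,C)\mapsto\|x\|^2_{C^{-1}}$ is convex. Its derivative in the direction $(x',H)$ is
$2\ip{x}{C^{-1}x'}-\ip{C^{-1}x}{HC^{-1}x}$.
\textup{(b)} Let $V\succeq0$ and $M$ be such that $W=V+M^*C^{-1}M$ is positive definite, and set
$Q=C^{-1}MW^{-1}M^*C^{-1}$. Then $0\preceq Q\preceq C^{-1}$, and the map $C\mapsto\ln\det W$ is convex, with derivative
$-\tr(QH)$ in the direction $H$.
\end{lemma}

\begin{proof}
The derivatives are direct computations. In (a), the function equals $\sup_z\{2\ip{z}{x}-\ip{z}{Cz}\}$.
In (b), let $A=C^{-1/2}M$. Then $W\succeq A^*A$ gives $AW^{-1}A^*\preceq\Id$, that is, $Q\preceq C^{-1}$.
The second derivative in the direction $H$ is $2\tr(QHC^{-1}H)-\tr(QHQH)$, which is therefore non-negative.
\end{proof}

\section{Proof of Proposition~\ref{prop:C}}
\label{app:C}

Let $h=\ln(2N)\geq1$. The numbers $x_j=q_j+1/N$ lie in $[1/N,2]$ and sum to $2$. Hence, for all convex weight
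vectors $p,q$ and all $u\in\R^N$,
\begin{equation}
\label{eq:w}
1\leq w(q)\leq9h,\qquad|w(q)-w(p)|\leq2h\,|q-p|_1,\qquad
-u^\top\nabla^2w(q)\,u=4\sum_j\frac{u_j^2}{x_j}\geq2|u|_1^2\,.
\end{equation}
The second bound holds because the partial derivatives of $w$ lie in an interval of length $4h$ and the
components of $q-p$ sum to zero. The third is the Cauchy--Schwarz inequality. At round $t$, for feasible pairs $(S_i,C_i)$, we write
\[
\Delta_i=S_i-M_i\wh G_t,\qquad r_i=\|\Delta_i\|^2_{C_i^{-1}},\qquad F_i(q)=q^\top\wh G_t\,q-r_i\,w(q)\,.
\]

\paragraph{First part: $\Lambda_t$ is convex--concave.}
By Lemma~\ref{lem:cone}(b), for $u$ supported by $E^i$,
\[
u^\top\wh G_tu=\|u\|_{S_i}^2-\ip{u\odot u}{\Delta_i}
\geq\|u\|_{S_i}^2-\sqrt{r_i}\,|u|_1\|u\|_{S_i}\geq\tfrac12\|u\|_{S_i}^2-\tfrac12r_i|u|_1^2\,.
\]
With~\eqref{eq:w}, this gives
\begin{equation}
\label{eq:hess}
u^\top\nabla^2F_i(q)\,u\geq\|u\|_{S_i}^2+r_i|u|_1^2\qquad\text{for all }q\in\cX_{E^i}.
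\end{equation}
So $\Lambda_t$ is convex in the $q_i$. It is concave in the $(S_i,C_i)$ by Lemma~\ref{lem:calc}: we use $w\geq0$
in (a), and apply (b) with $V=0$ to the block-diagonal operator with blocks $C_i$.

\paragraph{Second part: All quantities stay polynomially bounded.}
Here $c_1,c_2,\ldots$ denote universal constants. Let $g_t=1+\|\wh G_t\|$. The choice
$(S_i,C_i)=(g_t\Id,g_t\Id)$ is feasible, and gives $r_i\leq4Ng_t$ and $W\preceq m\,\Id$. For this choice and all $q_i$,
\begin{equation}
\label{eq:low}
\Lambda_t\geq-(1+36hN)\,mg_t-\beta d\ln m\,.
\end{equation}
Consider now any feasible choice, and let $\tau=\sum_i\tr S_i$. By Lemma~\ref{lem:cone}(b), we have
$C_i\preceq N(\tr S_i)\,\Id$. As $\sum_{i\in\cI_t}M_i^*M_i\succeq\Id$ on $\Sym_t$, it follows that
$W\succeq\Id/(N\tau)$. Moreover,
\[
r_i\geq\frac{\|\Delta_i\|^2}{N\tr S_i}\geq\frac{\tr S_i}{4N^2}-g_t\,.
\]
Indeed, if $\tr S_i\geq2\sqrt Ng_t$ then $\|\Delta_i\|\geq\tr S_i/(2\sqrt N)$, and otherwise the right-hand side is
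negative. Since $w\geq1$, we get for all $q_i$
\begin{equation}
\label{eq:up}
\Lambda_t\leq2mg_t-\frac{\tau}{4N^2}+\beta d\ln(1+N\tau)\,.
\end{equation}
Thus $\Lambda_t\to-\infty$ as $\tau\to\infty$, uniformly in the $q_i$, and the feasible points with $\tau$
bounded form a compact set. By the minimax theorem, a saddle point exists.

Comparing~\eqref{eq:low} and~\eqref{eq:up} shows that $\tau\leq(Nm)^{c_1}g_t$ at any point where
$\Lambda_t$ is at least the saddle value minus~$1$. At such a point, by Lemma~\ref{lem:calc}(b),
\[
\|Z_t\|^2\leq N\tau\,\|Z_t\|_W^2\leq N\tau\,\|M_{i_t}X_t\|^2_{C_{i_t}^{-1}}\leq N^3\tau/\eps\,.
\]
Therefore $g_{t+1}\leq g_t+(Nm)^{c_2}\sqrt{g_t}$, and so $\sqrt{g_{t+1}}\leq\sqrt{g_t}+(Nm)^{c_2}$. There are at most $m$
rounds. Hence, for some $\lambda=(Nm)^{c_3}$, the points chosen by the rule satisfy
\begin{equation}
\label{eq:lambda}
g_t\leq\lambda,\qquad N\tau\leq\lambda,\qquad\lambda W\succeq\Id\ \text{ on }\Sym_t
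\end{equation}
at all rounds and for all draws. From now on we replace $\ln\det W$ by $\ln\det(\lambda W)$ in $\Lambda_t$. This does not
change the saddle points. We denote by $\Psi_t$ the resulting saddle value, with $\Psi_{m+1}=0$.

\paragraph{Third part: Effect of an update.}
Let $(p_i,S_i,C_i)$ be the saddle point of round $t$. Let $F_i^+$ be defined like $F_i$, with the same pair
$(S_i,C_i)$ but with $\wh G_{t+1}$ in place of $\wh G_t$. Set
\[
z_i=\|M_iZ_t\|_{C_i^{-1}}\qquad\text{and}\qquad b_i=\ip{\Delta_i}{C_i^{-1}M_iZ_t}\,,
\]
so that $|b_i|\leq\sqrt{r_i}\,z_i$ and $\sum_iz_i^2=\|Z_t\|_W^2$. Expanding the square gives
\[
F_i^+(q)=F_i(q)+q^\top Z_tq+(2b_i-z_i^2)\,w(q)\,.
\]
Let $q\in\cX_{E^i}$ and $u=q-p_i$. The three terms are bounded as follows:
\begin{align*}
F_i(q)&\geq F_i(p_i)+\tfrac12\|u\|_{S_i}^2+\tfrac12r_i|u|_1^2\,,\\
q^\top Z_tq&=p_i^\top Z_tp_i+\ip{u\odot(q+p_i)}{M_iZ_t}\geq p_i^\top Z_tp_i-2z_i\|u\|_{S_i}\,,\\
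(2b_i-z_i^2)\,w(q)&\geq2b_i\,w(p_i)-4h\,z_i\sqrt{r_i}\,|u|_1-9h\,z_i^2\,.
\end{align*}
The first line uses~\eqref{eq:hess} and the optimality of $p_i$, the second uses Lemma~\ref{lem:cone}(b), and the
third uses~\eqref{eq:w}. We add them and apply $x^2/2-ax\geq-a^2/2$ twice. Since $2+8h^2+9h\leq\beta$,
\begin{equation}
\label{eq:stab}
\min_{\cX_{E^i}}F_i^+\geq F_i(p_i)+p_i^\top Z_tp_i+2b_i\,w(p_i)-\beta z_i^2\,.
\end{equation}

The pairs $(S_i,C_i)$ with $i\in\cI_{t+1}$ are feasible at round $t+1$. The operator $W'$ that they define is at most the
compression of $W$ to $\Sym_{t+1}$. All eigenvalues of $\lambda W$ are at least $1$, so interlacing gives
$\det(\lambda W')\leq\det(\lambda W)$. Consequently,
\[
\Psi_{t+1}\geq\sum_{i\in\cI_{t+1}}\min F_i^+-\beta\ln\det(\lambda W)\,.
\]
Write $\phi_i=\phi(E^i)$. For the index that is removed, we have
$\phi_{i_t}^\top\wh G_{t+1}\phi_{i_t}\geq\min F_{i_t}^+$. Summing~\eqref{eq:stab} over $\cI_t$, we obtain
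\begin{equation}
\label{eq:step}
\Psi_{t+1}+\phi_{i_t}^\top\wh G_{t+1}\phi_{i_t}\geq
\Psi_t+\sum_{i\in\cI_t}p_i^\top Z_tp_i+\Bigl(2\sum_{i\in\cI_t}b_i\,w(p_i)-\beta\|Z_t\|_W^2\Bigr).
\end{equation}

\paragraph{Fourth part: The last term has a non-negative expectation.}
Let $\E_t$ denote the expectation given $i_1,\ldots,i_{t-1}$, and let $n=|\cI_t|$. For $i\in\cI_t$, set
\[
Y_i=M_iX_t,\qquad Z^{(i)}=W^{-1}M_i^*C_i^{-1}Y_i,\qquad a_i=\ip{\Delta_i}{C_i^{-1}Y_i}\,.
\]
None of these depends on $i_t$, which is uniform on $\cI_t$, and $Z_t=Z^{(i_t)}$. By the definition of $W$, the sum
$\sum_iZ^{(i)}$ is the projection of $X_t$ onto $\Sym_t$. Therefore
\begin{equation}
\label{eq:unb}
\E_t[M_iZ_t]=Y_i/n\qquad\text{and}\qquad\E_t[b_i]=a_i/n\qquad\text{for all }i\in\cI_t\,.
\end{equation}
By Lemma~\ref{lem:cone}(a), the pair $(S_i+sY_i,\,C_i+s\,Y_i\otimes Y_i)$ is feasible for all $s\geq0$. The derivative of
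$\Lambda_t$ in this direction is thus non-positive at the saddle point. By Lemma~\ref{lem:calc}, this reads
\[
-w(p_i)\,(2a_i-a_i^2)+\beta\,\|Z^{(i)}\|_W^2\leq0\,.
\]
In particular, $\beta\|Z^{(i)}\|_W^2\leq2a_iw(p_i)$. Averaging over $i\in\cI_t$ gives
\[
\beta\,\E_t\|Z_t\|_W^2\leq\frac2n\sum_{i\in\cI_t}a_i\,w(p_i)=2\,\E_t\sum_{i\in\cI_t}b_i\,w(p_i)\,,
\]
as claimed.

\paragraph{Fifth part: Summation.}
By~\eqref{eq:unb}, $\E_t\sum_ip_i^\top Z_tp_i=\frac1n\sum_ip_i^\top X_tp_i$, which is the conditional expected
loss of the rule at round $t$. Summing~\eqref{eq:step}, the expected cumulative loss of the rule is at most
\[
\E\Bigl[\Psi_{T'+1}+\sum_{t=1}^{T'}\phi_{i_t}^\top\wh G_{t+1}\phi_{i_t}\Bigr]-\Psi_1\,.
\]
By~\eqref{eq:lambda} at round $T'+1$, we have $\Psi_{T'+1}\leq\sum_{i\in\cI_{T'+1}}\phi_i^\top\wh G_{T'+1}\phi_i$
(both sides are zero if $T'=m$). Since $\wh G_{t+1}=Z_1+\ldots+Z_t$, the quantity in brackets is at most
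\[
\sum_{t=1}^{T'}\sum_{i\in\cI_t}\phi_i^\top Z_t\,\phi_i\,.
\]
By~\eqref{eq:unb} again, the expectation of this sum is the expected cumulative loss of $\phi$. The expected
regret is thus at most $-\Psi_1$. Finally, at the first round, the choice $(S_i,C_i)=(\eps\Id,\eps\Id)$ gives
$r_i\leq N\eps=1/m$ and $W\preceq Nm^2\,\Id$. Hence
\[
-\Psi_1\leq9h+\beta d\ln(\lambda Nm^2)\leq c\,N^2(\ln N)^2\ln(Nm)\,.\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{th:K}}
\label{app:K}

The program in step (1) of Figure~\ref{fig:K} has a compact convex domain by Lemma~\ref{lem:cone}(b), and a convex objective by
Lemma~\ref{lem:calc}. Fix a round $t$, and let $S,C,D,P$ be the quantities chosen by the rule. They are
$\cH_{t-1}$-measurable. In this section $\E_t$ is the expectation given $\cH_{t-1}$. Let $S^\circ=M\Sigma$ and let
$C^\circ$ be the conditional covariance operator of $MX_t$. Since $C^\circ\preceq\E_t[MX_t\otimes MX_t]$,
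Lemma~\ref{lem:cone}(a) shows that $(S^\circ,C^\circ)$ is feasible. Define
\[
\Phi_t=\|\Sigma-\wh\Sigma_t\|_{V_t}^2\qquad\text{and}\qquad
J_t=\ln\frac{\det V_{t+1}}{\det V_t}=\sum_k\ln(1+\gamma_k)\,,
\]
where the $\gamma_k\geq0$ are the eigenvalues of $D^{-1/2}\Gamma D^{-1/2}$.

\paragraph{First part: Estimation error.}
We show that
\begin{equation}
\label{eq:est}
\|S^\circ-S\|_P^2\leq\Phi_t-\E_t\Phi_{t+1}+J_t\,.
\end{equation}
Completing the square in $\Sigma$ yields the usual identity of recursive least squares,
\[
\Phi_t+\|M(X_t-\Sigma)\|^2_{D^{-1}}=\Phi_{t+1}+\|M(X_t-\wh\Sigma_t)\|_P^2\,.
\]
Let $\Delta=S-M\wh\Sigma_t$, $\Delta^\circ=S^\circ-M\wh\Sigma_t$ and $Q=D^{-1}-P$. Taking conditional expectations,
\begin{equation}
\label{eq:kal}
\E_t\Phi_{t+1}-\Phi_t=\tr(QC^\circ)-\|\Delta^\circ\|_P^2\,.
\end{equation}
By the Woodbury identity, $Q=D^{-1}MV_{t+1}^{-1}M^*D^{-1}$ is the operator of Lemma~\ref{lem:calc}(b).
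The optimality of $(S,C)$ in the direction of $(S^\circ,C^\circ)$ therefore reads
\[
0\leq-\tr\bigl(Q(C^\circ-C)\bigr)+2\ip{P\Delta}{\Delta^\circ-\Delta}-\ip{P\Delta}{(C^\circ-C)P\Delta}\,.
\]
As $C^\circ\succeq0$ and $C\preceq P^{-1}$, the last term, with its sign, is at most $\|\Delta\|_P^2$. Thus
\[
\tr(QC^\circ)\leq\tr(QC)+2\ip{P\Delta}{\Delta^\circ}-\|\Delta\|_P^2
=\tr(QC)+\|\Delta^\circ\|_P^2-\|S^\circ-S\|_P^2\,.
\]
Moreover, $\tr(QC)\leq\tr(QD)=\sum_k\gamma_k/(1+\gamma_k)\leq J_t$. Substituting in~\eqref{eq:kal}
proves~\eqref{eq:est}.

\paragraph{Second part: From estimation to regret.}
Let $q_t\in\cX_{E_t}$ be $\cH_{t-1}$-measurable. Set $u=p_t-q_t$ and
$A=p_tp_t^\top-q_tq_t^\top=u\odot(p_t+q_t)$. The conditional expected regret of the round is $\rho=\ip{A}{S^\circ}$.
We claim that
\begin{equation}
\label{eq:rho}
\rho\leq2\|S^\circ-S\|_P^2+\frac32J_t+\frac1{2t}\,.
\end{equation}
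If $J_t>\ln2$, this follows from $\rho\leq1$. Otherwise, all $\gamma_k$ are at most $1$, so that $P^{-1}\preceq2D$.
The optimality of $p_t$ gives
\[
\rho':=-\ip{A}{S}=u^\top Su+2p_t^\top S(q_t-p_t)\geq u^\top Su\,.
\]
By Lemma~\ref{lem:cone}(b) and since $\|A\|^2\leq2$,
\[
\|A\|^2_{P^{-1}}\leq2\|A\|_C^2+2\|A\|^2/t\leq8\rho'+4/t\,.
\]
Hence
\[
\rho+\rho'=\ip{A}{S^\circ-S}\leq\tfrac18\|A\|^2_{P^{-1}}+2\|S^\circ-S\|_P^2
\leq\rho'+\frac1{2t}+2\|S^\circ-S\|_P^2\,,
\]
which proves~\eqref{eq:rho}.

By~\eqref{eq:est} and~\eqref{eq:rho}, the expected regret is at most
$2\Phi_1+\frac72\E\ln\det V_{T+1}+\sum_t1/(2t)$. We have $\Phi_1\leq N^2$ and $\sum_t1/(2t)\leq\ln(1+T)$.
Since $D^{-1}\preceq t\,\Id$ at round $t$, we also have $V_{T+1}\preceq(1+T)^2\Id$. The expected regret is therefore at most
$2N^2+8d\ln(1+T)$. The additional $1$ in the statement covers the numerical errors discussed in
Appendix~\ref{app:time}. \hfill$\square$

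\section{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

We use values in $\{-1,1\}$. Mapping them to $\{0,1\}$ divides all losses by $4$. Let $(\theta_{ij})_{i,j\leq n}$ have
entries in $[-1/(4n),\,1/(4n)]$. A round is generated as follows. Draw independent uniform signs $a_1,\ldots,a_n$.
Given these, draw independent signs $b_1,\ldots,b_n$ with means $1/2+\sum_i\theta_{ij}a_i$. Draw an independent
uniform sign $y$, which is the observation. There are $4n$ experts, forecasting $\pm ya_i$ and $\pm yb_j$; any others are
never active. Independently, draw a uniform pair $(i,j)$, and activate the four experts $\pm x$ and $\pm z$, where
$x=ya_i$ and $z=yb_j$.

Write $\theta=\theta_{ij}$. The pair $(a_i,b_j)$ takes the value $(a,b)$ with probability $(1+b/2+\theta ab)/4$.
Consequently,
\[
\E[y\mid x,z]=\frac{z}{2(1+\theta xz)}=\frac{z-\theta x}{2(1-\theta^2)}\,.
\]
The absolute values of the two coefficients sum to at most $1$. This conditional mean is thus a fixed convex combination
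of the four active experts, and it defines a policy. The expected regret with respect to this policy at round $t$ is the
mean squared distance between the forecast and $\E[y\mid x,z]$.

The event $\{x=z=1\}$ has probability $(1+\theta)/4\geq3/16$. On this event the conditional mean is
$\psi(\theta)=1/(2+2\theta)$, and $\psi'\leq-8/25$. Let $\wh\psi_{ij,t}$ be the forecast that $\cA$ would issue at round $t$ for
the pair $(i,j)$ and $x=z=1$. It depends only on the past rounds and on the randomization of $\cA$. The expected regret
at round $t$ is at least
\[
\frac{3}{16\,n^2}\sum_{i,j}\E\bigl(\wh\psi_{ij,t}-\psi(\theta_{ij})\bigr)^2.
\]

We give the $\theta_{ij}$ independent priors with density $4n\cos^2(2\pi n\theta)$, whose Fisher information is
$16\pi^2n^2\leq160n^2$. Given the other parameters, a past round carries information on $\theta_{ij}$ only if its pair is
$(i,j)$. Its Fisher information is therefore
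\[
\frac1{n^2}\sum_{a,b}\frac{1}{4(1+b/2+\theta ab)}\leq\frac4{n^2}\,.
\]
The van Trees inequality \citep{GL95} states that the Bayes quadratic risk of any estimator of $\psi(\theta)$ is at least
$(\E\psi'(\theta))^2$ divided by the sum of the information of the prior and the mean information of the data. It applies
here, since the model is finite and smooth and the prior vanishes at the endpoints. Averaged over the prior, the expected
regret at round $t$ is thus at least
\[
\frac3{16}\cdot\frac{(8/25)^2}{4(t-1)/n^2+160n^2}=\frac3{625}\cdot\frac{n^2}{t-1+40n^4}\,.
\]
We sum over $t$ and divide by $4$. As $3/2500\geq1/1000$, the stated bound holds on average over the prior, hence for
some value of the parameters. If $T\geq N^5$, then $T/(40n^4)\geq T^{1/5}$, which gives the last claim. \hfill$\square$

\section{Implementation in polynomial time}
\label{app:time}

Here ``polynomial'' means polynomial in $(N,m)$ for $\cC$ and in $(N,t)$ for $\cK$. In $\cC$ we add the constraint
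$\sum_i\tr S_i\leq\lambda+N$. By~\eqref{eq:lambda}, this does not change the saddle value. The second part of
Appendix~\ref{app:C} applies to any point with a duality gap of at most $1$. So~\eqref{eq:lambda} holds at such points
too, and the direction used in the fourth part remains feasible for $0\leq s\leq1$.

All domains are then defined by linear matrix inequalities of polynomial size and have polynomial diameters.
All the operators that are inverted have eigenvalues bounded below by an inverse polynomial. The first and second
derivatives of the objectives are therefore polynomially bounded. Averaged projected gradient descent, or descent--ascent
for the saddle problem \citep{NO09}, reaches an optimality or duality gap $\eta$ in a number of steps that is polynomial,
also in $1/\eta$. Each projection is a semidefinite program over a bounded set containing an explicit ball of
inverse-polynomial radius, or a projection onto a simplex, and can be computed to any required precision in polynomial time.

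Consider a convex function with second derivatives bounded by $L$ on a convex set of diameter $R$. At a point with
optimality gap $\eta$, the first-order optimality inequalities hold up to an error
$\delta=\max\{2\eta,R\sqrt{2L\eta}\}$; otherwise a step along the violating segment would gain more than $\eta$.
A duality gap $\eta$ gives such an optimality gap to each of the two players.

Apart from feasibility and~\eqref{eq:lambda}, our proofs use the computed points only through these inequalities and, for
$\cC$, through the value of $\Lambda_t$. The errors enter additively. They amount to at most $(m+2)\delta$ per round
for $\cC$ and $3\delta$ per round for $\cK$. Taking $\delta=1/(m(m+2))$ and $\delta=1/(6t^2)$, respectively, adds at most
$1$ to each regret bound. Finally, $\cP$ solves at most $t$ saddle problems at round $t$, with $m<t$.

\end{document}
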